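# Which Variable to Fix in Functional Gain Working Set Selection for LS-SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Functional gain (FG) selection for the least squares support vector machine fixes the variable with the largest absolute gradient and pairs it with its best partner. We show that a random first variable is a better choice in the worst case. Consider the Gaussian kernel, a large number $\ell$ of inputs in a $d$-dimensional ball whose radius is a fixed multiple of the bandwidth, and a regularization parameter $1\le C\le\ell^{O(1)}$. The randomized rule halves the dual error in $O(\ell+\ell C\min\{1,d\log\log\ell/\log\ell\}^2)$ expected iterations. In the worst case, no sequence of exact two-variable steps does better by more than a constant factor. The maximum violating pair needs order $\ell C$ iterations even for $d=1$. On some three-dimensional data with $C=\ell$, the original FG rule needs $\ell^{2-o(1)}$ iterations and the randomized rule only $\ell^{1+o(1)}$.**

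***Index Terms*—Gaussian kernel, iteration complexity, least squares support vector machine (LS-SVM), sequential minimal optimization (SMO).**

## I. Introduction

LS-SVM [1] fits a kernel predictor with a bias term under the squared loss. Its dual can be solved by SMO, which optimizes two variables at a time. Keerthi and Shevade [2] used the maximum violating pair (MVP). Building on [3] and [4], Bo, Jiao, and Wang [5] selected the pair by its FG. To avoid a search over all pairs, their rule, FGWSS, fixes one variable and searches only for the partner. They proved that each step gains at least as much as an MVP step from the same point. In their Gaussian experiments, the saving in kernel evaluations grows with $C$ and reaches factors of 2.6 to 9.1.

López and Suykens [6] studied both kinds of selection further. Ramesh *et al.* [7] proved a global linear rate for MVP, which for LS-SVM gives $O(\ell C)$ iterations per halving of the error. For SVMs without offset, Steinwart *et al.* [8] reduced iteration counts in experiments by selection rules that include pairing neighbors, while the rates they proved match the earlier ones. We know of no selection rule for Gaussian LS-SVM with a worst-case bound of smaller order than $\ell C$.

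This letter asks how large the saving seen in [5] can become, and which variable should be fixed to obtain it. Take bounded inputs in fixed dimension and $\log^2\ell\le C\le\ell^{O(1)}$. The best possible saving in the worst-case halving time then has order $(\log\ell/\log\log\ell)^2$, and a uniformly random first variable attains it. For $d\ge3$, FGWSS saves at most a factor $O((\log\log\ell)^2)$. We also determine which continuous kernels on compact domains allow an unbounded saving.

A random index has been paired with a greedy partner before, using first order information, in LASVM [9] and in greedy gossip [10]. Our upper bound rests on a pointwise form of the smoothing argument behind Jackson's theorem in several variables [11]. Our general lower bound uses the low capacity of Gaussian function spaces, which Belkin [12] used to limit the reach of gradient descent.

## II. Working Set Selection Using Randomized FG

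Let $\{x_i,y_i\}_{i=1}^\ell$ be the training samples and let $C\ge1$. Let $k$ be a kernel with feature map $\varphi$ and reproducing kernel Hilbert space $\mathcal H$. With $Q=[k(x_i,x_j)]+I/C$, the dual problem is

$$D^*=\max\Big\{D(\alpha)=y^T\alpha-\tfrac12\alpha^TQ\alpha\ :\ \sum_i\alpha_i=0\Big\}.$$

Put $F=y-Q\alpha$, $\Delta=D^*-D(\alpha)$, and $\delta_{ij}^2=2/C+\|\varphi(x_i)-\varphi(x_j)\|^2$.

**Algorithm 1: SMO**

1) Start from $\alpha^0=0$.
2) Select a pair $i\ne j$ and put $t=(F_i-F_j)/\delta_{ij}^2$.
3) Add $t$ to $\alpha_i$, subtract $t$ from $\alpha_j$, and repeat from step 2).

The FG of this step is $g(i,j)=(F_i-F_j)^2/(2\delta_{ij}^2)$. MVP selects a largest and a smallest entry of $F$. FGWSS takes $i\in\arg\max|F_i|$ and then maximizes $g(i,j)$ over $j$. We change only the first choice.

**Algorithm 2: RFG (randomized FG selection)**

1) Draw $i$ uniformly from $\{1,\dots,\ell\}$.
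2) Take $j\in\arg\max_{j\ne i}g(i,j)$.

Like FGWSS, an iteration needs two kernel rows and $O(\ell)$ further operations. Define the slopes

$$s_i=\max_{j\neq i}|F_i-F_j|/\delta_{ij}.$$

The expected gain of RFG is $\sum_i s_i^2/(2\ell)$.

We measure a run by its halving time $T$, the first $N$ for which $D_N:=D(\alpha^N)\ge D^*/2$. If the expected gain at every feasible point is at least $\Delta/\tau$, then $\mathbb E\Delta(\alpha^N)\le(1-1/\tau)^ND^*$. Markov's inequality then gives $\mathbb ET\le2\tau$.

We need three elementary facts. As a function of $e$, $D(\alpha+e)-D(\alpha)$ is the dual objective with targets $F$. Strong duality therefore gives

$$2\Delta=\min_{h\in\mathcal H,\,b\in\mathbb R}\Big\{\|h\|^2+C\sum_i(F_i-h(x_i)-b)^2\Big\}.\tag{1}$$

Each gain equals $t^2\delta_{ij}^2/2$, so the Cauchy–Schwarz inequality gives

$$\sum_{\text{first }N\text{ steps}}|t|\,\delta_{ij}\le\sqrt{2ND_N}.\tag{2}$$

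Finally, every sequence of pairs satisfies

$$D_N\le CN\ \text{ if all }|y_i|\le1,\qquad D_N\le2L^2N\ \text{ if all }|y_i-y_j|\le L\delta_{ij}.\tag{3}$$

The first bound holds because $\alpha^N$ has at most $2N$ nonzero entries and $y_i\alpha_i-\alpha_i^2/(2C)\le C/2$. The second follows from (2) and $D_N\le y^T\alpha^N$.

Except in Theorem 3, the kernel is $k(x,x')=e^{-|x-x'|^2/2}$ and the inputs lie in the ball $|x|\le R$ of $\mathbb R^d$. Other bandwidths are covered by rescaling. The letters $K,c,c_0,c_1$ denote positive constants that depend only on $R$, and $K$ and $c$ may change from line to line. We may assume $R\ge1$ when bounding all data sets and $R\le1/2$ when constructing one. Define

$$\lambda(z)=\min\{m\ge1:m!\ge z\},\qquad n=\lambda(\ell C),\qquad N^*=\ell+\ell C\min\{1,d/n\}^2.$$

Note that $\lambda(z)\sim\ln z/\ln\ln z$ and $\lambda(zz')\le\lambda(z)+\lambda(z')$.

The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, with $\beta$ a multi-index, form an orthonormal basis of $\mathcal H$ [13]. Also,

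$$\tfrac34\min\{1,|x_i-x_j|^2\}\le\delta_{ij}^2\le\min\{4,\ 2/C+|x_i-x_j|^2\}.\tag{4}$$

Let $V=\max F_i-\min F_i$. By (4), and by (1) with $h=0$,

$$V^2/8\le\text{gain of MVP}\le\Delta\le\ell CV^2/8.\tag{5}$$

This recovers the known bound $T\le2\ell C$ for MVP and FGWSS. To improve on it, we fit $F$ with an error at each sample that is controlled by the slope at that sample.

*Lemma 1:* Let $\omega\ge\max\{d,2\}$. For every $F$ there are $h\in\mathcal H$ and $b\in\mathbb R$ with

$$|F_i-h(x_i)-b|\le s_i\big(\sqrt{2/C}+9d/\omega\big)\ \text{ for all }i,\qquad\|h\|^2\le\omega^{K\omega}\min_is_i^2.$$

*Proof:* Let $o$ minimize $s_i$ and put $b=F_o$. Let $x_{\pi(x)}$ be the first input nearest to $x\in\mathbb R^d$, and put $f(x)=F_{\pi(x)}-b$. Then $|f|\le2s_o$. Since $|x_{\pi(x)}-x_i|\le2|x-x_i|$, (4) gives

$$|f(x)-(F_i-b)|\le s_i\big(\sqrt{2/C}+2|x-x_i|\big).\tag{6}$$

Let $\chi(\xi)$ be the multiple of $(1-4|\xi|^2/\omega^2)_+$ with unit $L^2$ norm. Let $J=\hat\chi^2$, where the Fourier transform is unitary. By Plancherel's theorem, $J$ is a probability density and

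$$\int|x|^2J(x)\,dx=\|\nabla\chi\|_2^2=\frac{2d(d+4)}{\omega^2}\le\frac{10d^2}{\omega^2},\qquad\int|J(x+\mathrm i x')|\,dx\le e^{\omega|x'|}.$$

Averaging (6) yields

$$|(J*f)(x_i)-(F_i-b)|\le s_i\big(\sqrt{2/C}+7d/\omega\big).\tag{7}$$

The function $G(z)=e^{z^Tz/2}(J*f)(z)$ is entire on $\mathbb C^d$. For $|z|\le2R$ it is bounded by $2s_oB$, where $B=e^{2R^2+2R\omega}$. By Cauchy's estimate on complex lines, its homogeneous parts satisfy

$$|G_j(z)|\le2s_oB\big(|z|/(2R)\big)^j\qquad(z\in\mathbb C^d).$$

Take $m=\lceil\log_2(B\omega)\rceil\le K\omega$ and $h(x)=e^{-|x|^2/2}\sum_{j\le m}G_j(x)$. For real $|x|\le R$ we have $|h-J*f|\le2s_oB2^{-m}\le2s_o/\omega$. With (7), this proves the first claim.

Let $Z$ be a standard complex Gaussian vector in $\mathbb C^d$. Its monomials are orthogonal, $\mathbb E|Z^\beta|^2=\beta!$, and $\mathbb E|Z|^{2j}=d(d+1)\cdots(d+j-1)$. Hence

$$\|h\|^2=\sum_{j\le m}\mathbb E|G_j(Z)|^2\le4s_o^2B^2(m+1)(d+m)^m\le\omega^{K\omega}s_o^2.\qquad∎$$

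*Theorem 1:* For every data set in the ball and every feasible $\alpha$, the expected gain of RFG is at least $\Delta/(KN^*)$. Consequently,

$$\mathbb E\Delta(\alpha^N)\le\Big(1-\frac1{KN^*}\Big)^ND^*,\qquad\mathbb ET\le2KN^*.$$

*Proof:* With $K$ from Lemma 1, let $c_1=1/(2K+4)$ and $\omega=c_1n$. Suppose that $\omega\ge\max\{d,2\}$. Then $n\ge8$ and

$$\omega^{K\omega+2}\le n^{n/2}\le(n-1)!<\ell C.$$

The function in Lemma 1 thus has $\|h\|^2\le C\omega^{-2}\sum_is_i^2$, and (1) gives

$$2\Delta\le\big(4+163\,Cd^2/\omega^2\big)\sum_is_i^2.$$

If instead $\omega<\max\{d,2\}$, then $d/n\ge c_1/2$. Taking $h=0$ and $b=F_1$ in (1) gives $2\Delta\le4C\sum_is_i^2$. In both cases, $\Delta\le KN^*\sum_is_i^2/(2\ell)$. ∎

The theorem extends to any rule that gains at least as much as RFG. One such rule takes the better of the RFG and FGWSS pairs. It costs one more kernel row and keeps the stepwise dominance over MVP proved in [5].

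We turn to lower bounds. Let $\mathcal V_m$ consist of the functions $e^{-|x|^2/2}p(x)$ with $p$ a polynomial of degree less than $m$. Truncating the basis expansion of $h\in\mathcal H$ gives $h_m\in\mathcal V_m$ with

$$|h(x)-h_m(x)|^2\le\|h\|^2e^{-|x|^2}\sum_{j\ge m}\frac{|x|^{2j}}{j!}\le\frac{\|h\|^2}{m!}\qquad(|x|\le1).\tag{8}$$

Put $M(m,q)=2\binom{m+q}{q}$ for $1\le q\le m$. On a $q$-dimensional affine subspace, $\mathcal V_m+\mathbb R$ has dimension at most $M(m,q)/2$.

A $q$-dimensional ball of radius $r$ contains $M(m,q)$ points at mutual distances at least $rq/(11m)$. Indeed, by comparing volumes, a maximal such set has at least $(11m/q)^q\ge2(2em/q)^q\ge M(m,q)$ points.

*Lemma 2:* Let the inputs lie in the unit ball, and let $0<\theta\le1$. Suppose that $M=M(n,q)$ distinct points of a $q$-dimensional affine subspace each occur at least $\theta\ell/M$ times as inputs. Then each point can be given a target $\pm1$, shared by its copies, so that $D^*\ge\theta\ell C/8$ whatever the other targets are.

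*Proof:* A random sign vector in $\mathbb R^M$ has expected squared distance at least $M/2$ from the restriction of $\mathcal V_n+\mathbb R$. Use a sign vector that attains this bound.

Given $h$ and $b$, let $e$ be the root mean square error of $h+b$ on the $M$ points. By (8), $e+\|h\|/\sqrt{\ell C}\ge1/\sqrt2$. Hence $\|h\|^2+\theta\ell Ce^2\ge\theta\ell C/4$. Now apply (1) at $\alpha=0$. ∎

*Theorem 2:* Let $q=\min\{d,n\}$ and suppose that $\ell\ge M(n,q)$. There is a data set with targets $\pm1$ on which every sequence of pairs has $T\ge cN^*$.

*Proof:* Take $M=M(n,q)$ points of a $q$-dimensional ball of radius $R$, at mutual distances at least $\eta=Rq/(11n)$. Distribute the samples as evenly as possible over them. Lemma 2 with $\theta=1/2$ supplies targets for which $D_T\ge\ell C/32$. By (4), $|y_i-y_j|\le(3/\eta)\delta_{ij}$. The two bounds in (3) give $T\ge\ell/32$ and $T\ge\eta^2\ell C/576$. ∎

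Since $M(n,q)\le2\cdot4^n=(\ell C)^{o(1)}$, the hypothesis holds in every dimension when $C\le\ell^a$, $a$ is fixed, and $\ell$ is large. In this range, Theorems 1 and 2 match up to a factor that depends only on $R$.

For other kernels there is a qualitative dichotomy. A kernel is *characteristic* if $P\mapsto\int\varphi\,dP$ is injective on Borel probability measures [14].

*Theorem 3:* Let $k$ be a continuous kernel on a compact metric space $X$, with $k(x,x)\le1$ and $\varphi$ injective.

a) Suppose $k$ is characteristic. For every $\eta>0$ there is $B_\eta$ such that RFG has $\mathbb ET\le8\ell+64\eta^2\ell C+B_\eta$ for all $C\ge1$ and all data sets in $X$.

b) Suppose $k$ is not characteristic. There is $\kappa>0$ such that, for each $C\ge1$ and all sufficiently large even $\ell$, some data set in $X$ forces $T\ge\kappa\ell C$ for every sequence of pairs.

*Proof:* Give $X$ the metric $\|\varphi(x)-\varphi(x')\|$, which induces the same topology.

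a) By the Hahn–Banach theorem, $\mathcal H+\mathbb R$ is dense in the continuous functions on $X$. Take a continuous partition of unity $\chi_1,\dots,\chi_M$ whose supports have diameter at most $\eta$. Approximate each $\chi_a$ uniformly within $\eta/M$ by some $h_a+b_a$.

Let $o$ minimize $s_i$. Put $z_a=F_j-F_o$ for some input $x_j$ in the support of $\chi_a$, and $z_a=0$ if there is none. Then $|z_a|\le3s_o$. At $x_i$, the function $F_o+\sum_az_a(h_a+b_a)$ differs from $F_i$ by at most $s_i(\sqrt{2/C}+4\eta)$. Thus (1) gives

$$2\Delta\le(4+32\eta^2C)\sum_is_i^2+9s_o^2\Big(\sum_a\|h_a\|\Big)^2,$$

and the claim follows from $s_o^2\le\sum_is_i^2/\ell$.

b) Let $P_+\ne P_-$ have the same feature mean. Lipschitz functions are dense, so there is an $L$-Lipschitz $y$ with $\int y\,d(P_+-P_-)=1$.

Partition $X$ into $M$ Borel cells of diameter at most $C^{-1/2}$. Write each of $P_\pm$ as an average of $\ell/2$ probability measures, of which all but at most $M$ are concentrated on single cells. Draw one input independently from each measure. Put $y_i=y(x_i)$, and put $\alpha_i=\pm C/4$ according to the origin of $x_i$.

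The vector $\sum_i\alpha_i\varphi(x_i)$ has mean zero and expected squared norm at most $(C^2/16)(\ell/C+2M)$. Also $\mathbb E\,y^T\alpha=\ell C/8$ and $|\alpha|^2/C=\ell C/16$. Hence $\mathbb ED(\alpha)\ge(\ell C-MC^2)/16$. For $\ell\ge2MC$, some draw has $D^*\ge\ell C/32$, and (3) gives $T\ge\ell C/(128L^2)$. ∎

## III. Worst-Case Study of MVP and FGWSS

We return to the Gaussian kernel. The lower bounds below hold however ties are broken. By continuity, they therefore survive sufficiently small perturbations of the inputs, so repeated inputs are only a convenience.

*Theorem 4:* If $4$ divides $\ell$, there is a one-dimensional data set on which MVP has $T\ge c\ell C$.

*Proof:* Use four classes of $\ell/4$ samples, with $(x,y)$ equal to $(R,1)$, $(R,0)$, $(-R,0)$, and $(-R,-1)$. By (1), $D^*\ge\ell C/8$. Thus $\|\alpha\|_1\ge D(\alpha)\ge\ell C/16$ at time $T$. Put $\mu=2-2e^{-2R^2}$. If $C\le8/\mu$, the claim follows from (3), so assume $C>8/\mu$.

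Call the difference between the largest and smallest $F_i$ at a site $\pm R$ its spread. While $\|\alpha\|_1<\ell C/16$, every class has a sample with $|\alpha_i|<C/4$, so both spreads exceed $1/2$. We claim that during this period:

- both spreads are at most $1$, and $V\le2$;
- the maximum of $F$ occurs only at one site, and the minimum only at the other.

This holds initially. Suppose it holds before a step from a maximizer $i$ to a minimizer $j$, whose sites have spreads $S$ and $S'$. Then $0<t\le2/\mu$, and $u:=t/C<1/4$.

After the step, $F_i$ and $F_j$ have a common value $z$. The values at the site of $i$ lie in $[z+u-S,\,z+u]$ and attain the lower end. Those at the site of $j$ lie in $[z-u,\,z-u+S']$ and attain the upper end. Since $S,S'>2u$, the claim is preserved.

Each of these steps adds at most $4/\mu$ to $\|\alpha\|_1$. Hence $T\ge\mu\ell C/64$. ∎

FGWSS is harder to slow down, because it finds a good nearby partner whenever its first variable has one. We arrange that every such step creates large residuals at distant samples. Those samples then capture the first variable for a long time.

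*Lemma 3:* Let $d\ge3$ and $C^{-1/2}\le\rho\le c_0/n$, with $c_0$ sufficiently small. Put $m=\lambda(\rho^{-4})$, $q=\min\{d-2,m\}$, and $M=M(m,q)$. If $\ell$ is even and $\ell\ge K(n+M)$, there is a data set with targets in $\{-1,0,1\}$ on which

$$T_{\rm FGWSS}\ge c\,\ell C(q/m)^2,\qquad\mathbb ET_{\rm RFG}\le K(\ell Cn^2\rho^2+CM).$$

*Proof:* *1) The data.* Write inputs as $(p,v)\in\mathbb R^{d-2}\times\mathbb R^2$. A *group* $a$ consists of equally many samples at an upper end $(p_a,v_a)$ and a lower end $(p_a,-v_a)$. The two ends carry opposite targets.

Put $\eta=Rq/(44m)$ and $r=\eta/8$. Since $\rho\lambda(\rho^{-4})\to0$ as $\rho\to0$, we can choose $c_0$ so that $13\rho\le r$ and $12(n+1)\rho\le R/4$.

There are $M$ *wide* groups, with one sample at each end and target $0$. Their centers $p_a$ are $\eta$-separated in a $q$-dimensional ball of radius $R/4$ about the origin. By counting dimensions, there are weights $\nu_a$ with $\sum_a|\nu_a|=1$ that annihilate $\mathcal V_m$ at the points $(p_a,0)$. Applying (8) to $k(\cdot,(p,0))$ gives

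$$\Big|\sum_a\nu_ae^{-|p_a-p|^2/2}\Big|\le\rho^2\qquad\text{for all }p.\tag{9}$$

Choose signs $\epsilon_a$ with $\epsilon_a\nu_a=|\nu_a|$, and set $v_a=(r,13\rho\epsilon_a)$.

There are also $2(n+1)=M(n,1)$ *narrow* groups, with $v_a=(0,\rho)$ and $\nu_a=0$. Their centers lie in $[R/2,3R/4]$ on the first axis, with spacing $6\rho$. They share the remaining $\ell-2M\ge\ell/2$ samples, and each end receives at least $\ell/(16(n+1))$. The upper ends are collinear, so Lemma 2 with $\theta=1/8$ supplies targets for which $D^*\ge\ell C/64$.

*2) FGWSS never pairs different groups.* Let $\delta_a$ be the value of $\delta_{ij}$ between the two ends of group $a$. By (4), a wide group has $r^2\le\delta_a^2\le9r^2$, while $\delta_{ij}^2\ge48r^2$ if $i$ is in the group and $j$ is not. For a narrow group, the corresponding bounds are $\delta_a^2\le6\rho^2$ and $\delta_{ij}^2\ge27\rho^2$. In both cases, $\delta_{ij}>2\delta_a$.

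Suppose all earlier steps stayed within groups. Then $\alpha$ sums to zero on each group, so $\sum_j\alpha_jk(\cdot,x_j)$ is odd in $v$. Hence $F$ also sums to zero on each group.

Let the first variable $i$ lie in group $a$, so that $|F_i|=\|F\|_\infty>0$. Some entry of $F$ in that group has the opposite sign, and it offers a slope of at least $\|F\|_\infty/\delta_a$. A sample $j$ outside the group offers at most $2\|F\|_\infty/\delta_{ij}$, which is smaller. The partner therefore lies in group $a$.

If the partner lies at the other end, call the step a *crossing*. Every crossing of group $a$ satisfies

$$|t|\ge\|F\|_\infty/\delta_a^2.\tag{10}$$

*3) A potential.* Let $u\in\mathbb R^\ell$ equal $\nu_a$ at the upper end and $-\nu_a$ at the lower end of each group. Put $P=u^TF=-u^TQ\alpha$. Then $|P|\le2\|F\|_\infty$.

A step within one end leaves $P$ unchanged. A crossing of group $b$ changes $P$ by $\pm t\gamma_b$, where

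$$\gamma_b=\frac{2\nu_b}C+4\sum_{a\text{ wide}}\nu_a\,e^{-(|p_a-p_b|^2+|v_a|^2+|v_b|^2)/2}\sinh(v_a^Tv_b).$$

If $b$ is wide, put $\zeta=169\rho^2$. Then $|v_a|^2=|v_b|^2=r^2+\zeta$ and

$$\sinh(v_a^Tv_b)=\sinh r^2\cosh\zeta+\epsilon_a\epsilon_b\cosh r^2\sinh\zeta.$$

Apply (9) to the first term, and use $e^{-z}\sinh z\le z$ and $e^{-z}\cosh z\le1$ for $z\ge0$. This gives

$$|\gamma_b|\le2\rho^2+4r^2\rho^2+4\zeta\le680\rho^2.\tag{11}$$

If $b$ is narrow, then $v_a^Tv_b=13\rho^2\epsilon_a$ and the exponential factors exceed $1/2$. Thus $\gamma_b\ge26\rho^2$. Just before the crossing, (10) gives $|P|\le12\rho^2|t|$. The crossing therefore increases $|P|$ by at least

$$26\rho^2|t|-2|P|\ge2\rho^2|t|,\tag{12}$$

whatever its direction.

*4) Counting the steps.* Let $S$ and $W$ be the sums of $|t|$ over the narrow and the wide crossings, respectively, up to time $T$. Initially $P=0$, so (11) and (12) show that at time $T$,

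$$|P|\ge2\rho^2S-680\rho^2W.$$

Only narrow crossings change $y^T\alpha$. Hence $0\le D_T\le y^T\alpha\le2S$ and $\alpha^TQ\alpha\le4S$. Moreover, $u^TQu=\sum_b\nu_b\gamma_b\le680\rho^2$. By the Cauchy–Schwarz inequality,

$$|P|\le2\sqrt{680\rho^2S}\le\rho^2S+680.$$

Since $\rho^{-2}\le C$, the two bounds on $|P|$ give $S\le680(W+C)$. Thus $D_T\le1360(W+C)$.

Now $D_T\ge\ell C/128$ and $\ell\ge K$, so $1360C\le D_T/2$. Using (2) and $\delta_a\ge r$ for wide groups, we obtain

$$D_T\le2720\,W\le2720\,r^{-1}\sqrt{2TD_T}.$$

Therefore $T\ge cr^2D_T\ge c\,\ell C(q/m)^2$.

*5) RFG on the same data.* At any feasible $\alpha$, let $o$ minimize $s_i$ over the narrow samples. These make up at least half of the data, so the expected gain is at least $s_o^2/4$. By (4), $\delta_{io}^2\le Kn^2\rho^2$ for narrow $i$, and $\delta_{io}^2\le4$ for the $2M$ other samples. Taking $h=0$ and $b=F_o$ in (1) gives

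$$2\Delta\le Cs_o^2(K\ell n^2\rho^2+8M),$$

which yields the bound on $\mathbb ET_{\rm RFG}$. ∎

*Theorem 5:* Let $d\ge3$, let $\ell\ge Kn$ be even, and let $C\ge Kn^2$.

a) On some data set, $T_{\rm FGWSS}\ge c\,\ell C\min\{1,d/\lambda(n)\}^2$.

b) On some three-dimensional data set, $T_{\rm FGWSS}\ge c\,\ell C/n^2$ while $\mathbb ET_{\rm RFG}\le K(\ell n^2+Cn)$.

*Proof:* For a), apply Lemma 3 with $\rho=c_0/n$. Then $m\le K\lambda(n)$, and $M\le2\cdot4^m\le Kn$ because $\lambda(n)=o(\log n)$. For b), apply it with $d=3$ and $\rho=C^{-1/2}$. Then $q=1$, $m=\lambda(C^2)\le2n$, and $M\le4n+2$. ∎

For $C=\ell$, part b) compares $\ell^{2-o(1)}$ iterations with $\ell^{1+o(1)}$. Its upper bound also holds for the pair of largest gain. Thus inequality (17) of [5], which treats the FGWSS pair as the best of all pairs, fails in general. The convergence theorem of [5] remains true, as (5) shows.

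Table I collects the Gaussian results. When $d$ has order $\lambda(n)$, FGWSS saves only a constant factor over MVP in the worst case, while RFG saves a factor $n^{2-o(1)}$.

**TABLE I.** Worst-case halving time under the hypotheses of Theorems 1, 2, 4, and 5, with $n=\lambda(\ell C)$.

| Selection | Order of the halving time |
|---|---|
| Best sequence of pairs | $\ell+\ell C\min\{1,d/n\}^2$ |
| RFG, in expectation | $\ell+\ell C\min\{1,d/n\}^2$ |
| FGWSS | between $\ell C\min\{1,d/\lambda(n)\}^2$ and $\ell C$ |
| MVP | $\ell C$ |

These results carry over to the usual stopping test $V\le\varepsilon$, for $\varepsilon\le1/4$. All our Gaussian examples have $D^*\ge\ell C/64$, so (5) shows that the test cannot be met before time $T$. Conversely, for targets in $[-1,1]$, Theorem 1 and (5) show that RFG meets it within $O(N^*\log(\ell C/\varepsilon))$ expected iterations.

## IV. Conclusion

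For Gaussian LS-SVM with bounded inputs, large $\ell$, and $1\le C\le\ell^{O(1)}$, we have determined the best worst-case halving time of SMO up to a constant, uniformly in the dimension. Fixing one variable and maximizing the FG over its partner attains it when the first variable is random. Fixing the variable with the largest absolute gradient can cost a factor $\ell^{1-o(1)}$ on particular data.

The lower bounds concern exact two-variable steps and constant relative accuracy. The results are asymptotic, and RFG has not been tested experimentally. The exact worst-case order of FGWSS in fixed dimension remains open.
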